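# A SHORT PROOF OF THE GONZAGA–POLAK THEOREM ON CONSTRAINT DROPPING IN OUTER APPROXIMATIONS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gonzaga and Polak showed that their outer approximations algorithms with constraint dropping accumulate only at feasible F. John points. Their theorem concerns smooth problems with compact index sets. It requires the inner maximizations to become exact in the limit and the optimality functions to satisfy a local negativity condition. This paper gives a short, self-contained proof under the same hypotheses. The proof shows that the lower limit of the approximating constraint violation functions is continuous, and that its gap to the true violation tends to zero along the iterates.

## 1. Introduction

Outer approximations algorithms descend from the cutting plane methods of Cheney and Goldstein [1] and Kelley [2]. In the form studied by Blankenship and Falk [3], they treat the problem

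$$\min\{f(x)\mid \phi(x,\omega)\le 0,\ \omega\in\Omega\} \tag{1}$$

by replacing $\Omega$ with a finite set $\Omega_i$, solving the resulting problem, and adjoining a most violated constraint. Topkis [4] and Eaves and Zangwill [5] showed how old constraints can be discarded, and Mayne, Polak and Trahan [6] allowed the computations to be inexact. Gonzaga and Polak [7] then gave a dropping rule under which every accumulation point is feasible and stationary, provided that the maximization errors vanish and the optimality functions satisfy Assumption 1 below. This result, Theorem 3 of [7], is our subject.

The proof in [7] has several layers. It starts with a proposition on maxima over varying sets. It then treats the algorithm without dropping in three cases, two of which require a further subsequence. The cases are revisited for a rule with thresholds, to which the dropping rule is finally reduced. A second algorithm model receives its own case analysis.

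Shorter arguments are known when the sets $\Omega_i$ are nested. Harwood, Papageorgiou and Trespalacios [8, Lemma 2] and Seidel and Küfer [9, Lemma 3.2] prove that limit points are feasible when each iterate is feasible for its subproblem. The closest argument to ours is that of Bigi and Tomassini [10, proof of Theorem 9], for nested sets and exact maximization. They use a common Lipschitz constant and the exactness of later approximations at earlier iterates. Like [7], all three compare two members of a convergent subsequence and let both indices grow.

We work instead with a single function. Let $\psi_\Omega$ and $\psi_{\Omega_i}$ measure constraint violation in the original and the approximating problems, and put $\psi_\infty=\liminf_i\psi_{\Omega_i}$. The dropping rule gives

$$0\le \psi_\Omega(x_j)-\psi_\infty(x_j)\le(\text{maximization error at }x_j)+(\text{threshold for }x_j).$$

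The difference $\psi_\Omega-\psi_\infty$ is continuous, so it vanishes at every accumulation point, and the theorem follows at once. This proof extracts no subsequence and compares no two iterates. It does not track which constraint is most violated, and it does not need to show that the retention test is ever passed. It covers the three schemes of [7] together.

The ingredients are not new. Continuity of $\psi_{\Omega'}$, uniformly in $\Omega'$, appears in [7] and is reproved here. Limits of the approximating functions are studied through set convergence in [10, Proposition 5]. Passing to the limit of increasing, uniformly Lipschitz models is familiar in convex cutting plane theory; see Girardeau, Leclère and Philpott [11]. Our contribution is to absorb the threshold as an additive error and to use the lower limit, which requires no nesting. All comparisons with [7] refer to the 1977 memorandum. We have not been able to consult its journal version or the later treatment of outer approximations in [12].

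Section 2 contains the complete proof. It also treats the second algorithm model of [7], whose hypothesis has to be read along subsequences. Section 3 is not needed for these results. It verifies Assumption 1 for the three optimality functions of [7], under the constraint qualifications used there.

## 2. Convergence of Outer Approximations Algorithms

Let $f,g^1,\dots,g^\ell$ be continuously differentiable on $\mathbb R^n$. For $k=1,\dots,m$, let $\Omega^k\subset\mathbb R^{p_k}$ be nonempty and compact, and let $\phi^k$ and $\nabla_x\phi^k$ be continuous on $\mathbb R^n\times\mathbb R^{p_k}$. We write $\Omega=(\Omega^1,\dots,\Omega^m)$. Inclusion and finiteness of such tuples are meant componentwise.

For $\Omega'\subset\Omega$, let $C(\Omega')$ be the family of constraints consisting of all the $g^r$ and all the $\phi^k(\cdot,\omega)$ with $\omega\in\Omega'^k$. The problem to be solved is $P_\Omega$, where

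$$P_{\Omega'}:\quad \min\{f(x)\mid c(x)\le0,\ c\in C(\Omega')\}. \tag{2}$$

Let $S=[-1,1]^n$, let $B(x,\rho)$ denote the closed Euclidean ball, and set

$$\psi_{\Omega'}(x)=\sup\{0;\ c(x),\ c\in C(\Omega')\}, \tag{3}$$

$$M(x,h)=\max\{\langle\nabla f(x),h\rangle;\ c(x)+\langle\nabla c(x),h\rangle,\ c\in C(\Omega)\}. \tag{4}$$

**Definition:** The set $\Delta$ of *desirable* points consists of those $x$ for which $\psi_\Omega(x)=0$ and $\min_{h\in S}M(x,h)=0$. These are the feasible points that satisfy the F. John condition in the form of Topkis and Veinott [13]. □

We need one continuity estimate. Put $d(x,y)=\max_{c\in C(\Omega)}|c(x)-c(y)|$. Then $d(x,y)\to0$ as $x\to y$, because the $g^r$ are continuous and each $\phi^k$ is uniformly continuous on $B(y,1)\times\Omega^k$. No term in (3) changes by more than $d(x,y)$ when $x$ is replaced by $y$, so

$$|\psi_{\Omega'}(x)-\psi_{\Omega'}(y)|\le d(x,y)\qquad\text{for all }\Omega'\subset\Omega. \tag{5}$$

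Approximate stationarity for $P_{\Omega'}$ is measured by *optimality functions* $\theta^i_{\Omega'}:\mathbb R^n\to(-\infty,0]$, given for finite $\Omega'\subset\Omega$ and $i=0,1,2,\dots$. The hypothesis and the algorithm of [7] are as follows.

**Assumption 1:** Each $\hat x\notin\Delta$ admits constants $\mu,\rho,N>0$ and $\delta\in(0,1)$ such that, for finite $\Omega'\subset\Omega$ and $i\ge N$,

$$\psi_{\Omega'}(\hat x)\ge\delta\,\psi_\Omega(\hat x)\quad\Longrightarrow\quad\theta^i_{\Omega'}\le-\mu\ \text{ on }B(\hat x,\rho). \tag{6}$$

□

**Algorithm Model 1.** Fix numbers $\beta_i>0$ with $\beta_i\to0$. For $i=0,1,2,\dots$, perform two steps.

*Step 1:* Choose a finite $\Omega_i\subset\Omega$.

*Step 2:* Find $x_{i+1}$ with $\theta^i_{\Omega_i}(x_{i+1})\ge-\beta_i$. □

The choice in Step 1 is restricted only by the next rule.

**Constraint Construction Scheme.**

(a) Fix thresholds $\varepsilon_{ij}$, $1\le j\le i$, and bounds $\bar\varepsilon_j$ such that

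$$0\le\varepsilon_{ij}\le\bar\varepsilon_j,\qquad\bar\varepsilon_j\to0. \tag{7}$$

(b) At each $x_j$, compute approximate maximizers $\omega_j^k\in\Omega^k$ of $\phi^k(x_j,\cdot)$, and record the observed violation

$$v_j=\max\{0;\ g^r(x_j),\ 1\le r\le\ell;\ \phi^k(x_j,\omega^k_j),\ 1\le k\le m\}. \tag{8}$$

(c) Whenever $j\le i$ and $v_j>\varepsilon_{ij}$, place $\omega^k_j$ in $\Omega^k_{i+1}$ for every $k$ with $\phi^k(x_j,\omega_j^k)=v_j$. □

Schemes 1 and 2 of [7] are obtained by taking $\varepsilon_{ij}=0$ and $\varepsilon_{ij}=\bar\varepsilon_j$, respectively. Scheme 3 of [7] is the rule above with further conditions, such as uniform convergence of $\varepsilon_{ij}$ to $\bar\varepsilon_j$, which we do not need.

The accuracy required in (b) is

$$\psi_\Omega(x_j)-v_j\to0. \tag{9}$$

This holds if the error in each of the $m$ maximizations tends to zero, as is assumed in [7].

**Proposition 1:** Let $\{x_j\}$ be any sequence in $\mathbb R^n$. Suppose that the sets $\Omega_i$ obey the Constraint Construction Scheme and that (9) holds. Then, at every accumulation point $\hat x$ of $\{x_j\}$,

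$$\lim_{i\to\infty}\psi_{\Omega_i}(\hat x)=\psi_\Omega(\hat x). \tag{10}$$

**Proof:** Let $\psi_\infty(x)=\liminf_i\psi_{\Omega_i}(x)$, so that $0\le\psi_\infty\le\psi_\Omega$. The bound (5) passes to the lower limit. Hence $\psi_\infty$, like $\psi_\Omega$, is continuous.

For all $i\ge j$,

$$\psi_{\Omega_{i+1}}(x_j)\ge v_j-\bar\varepsilon_j. \tag{11}$$

Indeed, there is nothing to prove unless $v_j>\bar\varepsilon_j$, and then, by (7) and (c), a constraint attaining the maximum in (8) belongs to $C(\Omega_{i+1})$. Taking the lower limit in $i$ gives

$$0\le\psi_\Omega(x_j)-\psi_\infty(x_j)\le\psi_\Omega(x_j)-v_j+\bar\varepsilon_j. \tag{12}$$

The right side tends to zero by (7) and (9), so the continuous function $\psi_\Omega-\psi_\infty$ vanishes at $\hat x$. Since $\psi_{\Omega_i}\le\psi_\Omega$ for all $i$, this proves (10). □

The main theorem is now immediate. It contains Theorems 1, 2 and 3 of [7].

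**Theorem 1:** Let $\{x_i\}$ be generated by Algorithm Model 1 with the Constraint Construction Scheme. If (9) and Assumption 1 hold, then $\Delta$ contains every accumulation point of $\{x_i\}$.

**Proof:** Suppose that $\hat x\notin\Delta$ is an accumulation point, and take its constants from Assumption 1. By (10), $\psi_{\Omega_i}(\hat x)\ge\delta\psi_\Omega(\hat x)$ for all large $i$ (for all $i$, if $\psi_\Omega(\hat x)=0$). Hence, for all large $i$,

$$\theta^i_{\Omega_i}\le-\mu<-\beta_i\quad\text{on }B(\hat x,\rho).$$

Step 2 therefore selects a point of this ball only finitely often, a contradiction. □

The output of Step 2 is called $x_{i+1}$ in the algorithm of [7], but $x_i$ in the proofs there. Because (10) holds along the entire sequence, our proof applies to either convention.

The second model of [7] asks less of the optimality functions and more of the iterates.

**Assumption 2:** Let $K$ be an infinite set of indices, let the $\Omega_i\subset\Omega$ be finite, and let $\psi_\Omega(\hat x)=0$. If $x_i\to\hat x$ and $\theta^i_{\Omega_i}(x_i)\to0$ along $K$, then $\hat x\in\Delta$. □

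**Algorithm Model 2.** Proceed as in Model 1, but in Step 2 find $x_i$ with

$$\theta^i_{\Omega_i}(x_i)\ge-\beta_i\quad\text{and}\quad\psi_{\Omega_i}(x_i)\le\beta_i. \tag{13}$$

□

**Theorem 2** (Theorem 4 of [7])**:** Let $\{x_i\}$ be generated by Algorithm Model 2 with the Constraint Construction Scheme. If (9) and Assumption 2 hold, then $\Delta$ contains every accumulation point of $\{x_i\}$.

**Proof:** Let $x_i\to\hat x$ along $K$. By (5) and (13), $\psi_{\Omega_i}(\hat x)\le\beta_i+d(x_i,\hat x)\to0$ along $K$. Thus $\psi_\Omega(\hat x)=0$ by (10). Since $\theta^i_{\Omega_i}(x_i)\to0$, Assumption 2 gives $\hat x\in\Delta$. □

In [7], Assumption 2 is worded for entire sequences but applied to subsequences. The two readings agree when $\theta^i_{\Omega'}$ does not depend on $i$. In general the first is insufficient. For example, take $n=m=1$, $\ell=0$, $f(x)=x$, $\phi^1\equiv-1$ and $\theta^i_{\Omega'}(x)=-|x-(-1)^i|$. The condition on entire sequences holds vacuously, and $x_i=(-1)^i$ satisfies (13), yet $\Delta$ is empty.

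## 3. Optimality Functions Which Satisfy the Assumptions

As noted in [7], Assumption 1 implies Assumption 2, because the premise of (6) always holds at a feasible point. It is therefore enough to verify Assumption 1 for the three families considered there.

The first family is due to Pironneau and Polak [14]:

$$\theta_{\Omega'}(x)=\min_{h\in\mathbb R^n}\Big\{\tfrac12\|h\|^2+\max\{\langle\nabla f(x),h\rangle;\ c(x)+\langle\nabla c(x),h\rangle,\ c\in C(\Omega')\}\Big\}-\psi_{\Omega'}(x). \tag{14}$$

The second comes from Polak's method of feasible directions [15]. Let $E$ be the set of terms of a positive geometric sequence decreasing to zero, and put

$$\gamma^\varepsilon_{\Omega'}(x)=\min_{h\in S}\max\{\langle\nabla f(x),h\rangle-\psi_{\Omega'}(x);\ \langle\nabla c(x),h\rangle,\ c\in C(\Omega'),\ c(x)\ge\psi_{\Omega'}(x)-\varepsilon\},$$

$$\theta_{\Omega'}(x)=-\max\big(\{0\}\cup\{\varepsilon\in E\mid\gamma^\varepsilon_{\Omega'}(x)\le-\varepsilon\}\big). \tag{15}$$

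The third uses a penalty. Let $p_{\Omega'}(x)$ be the average of $\max\{0,c(x)\}^2$ over $c\in C(\Omega')$, taken to be zero if the family is empty. For a sequence $s_i>0$ with $s_i\to0$, put

$$\theta^i_{\Omega'}(x)=-\|\nabla f(x)+s_i^{-1}\nabla p_{\Omega'}(x)\|. \tag{16}$$

We use the two constraint qualifications of [7], the first only at infeasible points.

**Assumption 3:** If $\psi_\Omega(x)>0$, the convex hull of $\{\nabla c(x)\mid c\in C(\Omega),\ c(x)=\psi_\Omega(x)\}$ does not contain the origin. □

**Assumption 4:** For each $\varepsilon>0$, the norm $\|\nabla p_{\Omega'}(x)\|$ is bounded away from zero over all $x$ and all finite $\Omega'\subset\Omega$ with $\psi_{\Omega'}(x)\ge\varepsilon$. □

As is customary for methods of feasible directions [13], we find one good direction at $\hat x$ and use it throughout a neighborhood.

**Proposition 2:** Let $\hat x\notin\Delta$. If $\hat x$ is feasible, or if Assumption 3 holds, then $M(\hat x,h)<\psi_\Omega(\hat x)$ for some $h\in S$.

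**Proof:** For feasible $\hat x$ this follows from the definition of $\Delta$, since $M(\hat x,0)=0$.

Now let $\psi_\Omega(\hat x)>0$. The pairs $(c(\hat x),\nabla c(\hat x))$, $c\in C(\Omega)$, form a compact set. By Assumption 3 and strict separation, some $u\in S$ satisfies $\langle\nabla c(\hat x),u\rangle<0$ whenever $c(\hat x)=\psi_\Omega(\hat x)$. By compactness, the constraints with $\langle\nabla c(\hat x),u\rangle\ge0$ satisfy $c(\hat x)\le\psi_\Omega(\hat x)-b$ for a common $b>0$. The gradients are bounded, so for small $t\in(0,1]$ every term of $M(\hat x,tu)$ is less than $\psi_\Omega(\hat x)$. The maximum is attained, and we may take $h=tu$. □

**Theorem 3:** Under Assumption 3, the families (14) and (15) satisfy Assumption 1. Under Assumption 4, so does the family (16).

**Proof:** Let $\hat x\notin\Delta$. When Proposition 2 applies, take its $h$ and write $\psi_\Omega(\hat x)-M(\hat x,h)=3a>0$. Choose $\delta\in(0,1)$ with $(1-\delta)\psi_\Omega(\hat x)\le a$. Since $M(\cdot,h)$ is continuous, we can choose $\rho>0$ such that

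$$M(x,h)+d(x,\hat x)\le M(\hat x,h)+a\quad\text{for }x\in B(\hat x,\rho). \tag{17}$$

Let $x\in B(\hat x,\rho)$, and let $\Omega'$ satisfy the premise of (6). By (5), $\psi_{\Omega'}(x)\ge\psi_\Omega(\hat x)-a-d(x,\hat x)$, and hence

$$M(x,h)-\psi_{\Omega'}(x)\le-a. \tag{18}$$

a) Consider (14). After subtraction of $\psi_{\Omega'}(x)$, each affine term is at most $0$ at the origin and at most $-a$ at $h$. Evaluating at $th$, with $0<t\le1$, gives $\theta_{\Omega'}(x)\le nt^2/2-ta$. For a fixed small $t$, this is a negative constant.

b) Consider (15), and fix $\varepsilon\in E$ with $\varepsilon\le a/2$. By (18), each term in the definition of $\gamma^\varepsilon_{\Omega'}(x)$ is at most $\varepsilon-a\le-\varepsilon$ at $h$. Hence $\theta_{\Omega'}(x)\le-\varepsilon$.

c) Consider (16), with $\hat x$ feasible. Proposition 2 applies, and (17) gives $M(x,h)\le-2a$. Thus $\langle\nabla f(x),h\rangle\le-2a$, and $\langle\nabla c(x),h\rangle<0$ whenever $c(x)>0$. It follows that $\langle\nabla p_{\Omega'}(x),h\rangle\le0$. By the Cauchy–Schwarz inequality, $\theta^i_{\Omega'}(x)\le-2a/\sqrt n$ for every $i$.

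d) Consider (16), with $\hat x$ infeasible. Here we follow [7]. Take $\delta=1/2$, and choose $\rho$ so that $d(x,\hat x)\le\psi_\Omega(\hat x)/4$ on $B(\hat x,\rho)$. By (5), the premise of (6) implies $\psi_{\Omega'}\ge\psi_\Omega(\hat x)/4$ on this ball. Assumption 4 then supplies an $\eta>0$, independent of $x$, $\Omega'$ and $i$, such that

$$\theta^i_{\Omega'}(x)\le\max_{y\in B(\hat x,\rho)}\|\nabla f(y)\|-\eta/s_i\quad\text{for }x\in B(\hat x,\rho).$$

The right side is at most $-1$ for all large $i$. □

## Conclusion

The dropping rule of Gonzaga and Polak enters the convergence proof only through inequality (11). When the thresholds and the maximization errors vanish, this inequality makes the approximating violation functions converge to the true violation at every accumulation point, however the iterates were produced. Assumption 1 then excludes every undesirable accumulation point, for all three schemes at once.
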